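# A short proof of the shape calculus formulas for multi-phase piecewise-linear level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wegert, Berggren and Challis recently obtained exact derivatives of domain and boundary integrals over phases defined by several piecewise-linear level-set functions on a simplicial mesh. We give a short proof of their three formulas in every dimension $d\ge2$. Integrals over a polytope cut by a moving halfspace are differentiated with Fubini's theorem. Integrals over the moving cut are reduced to that case by the divergence theorem, with the normal frozen at its initial value. The two boundary formulas are proved under the non-degeneracy assumptions of the original work. The domain formula is proved in a one-sided form that includes coincident and mesh-aligned interfaces, where the original wording needs some correction.

*Keywords:* Shape calculus, Level-set method, Unfitted finite elements, Convex polytopes

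## 1. Introduction

In multi-material design, the phases are often described by the signs of several level-set functions. Unfitted finite element methods solve the state equation on such a geometry without changing the mesh. To optimise the resulting discrete problem, one needs derivatives of integrals over the phases and their interfaces with respect to the level-set functions. The interfaces have kinks and the integrands may jump between cells, so the formulas for smooth boundaries do not apply directly.

For one level-set function, Berggren [2] derived these derivatives by localising the dilations of Delfour [3], and Wegert et al. [4] allowed the interface to reach the boundary of the background domain. Gangl and Gfrerer [5] studied a related discrete derivative in two dimensions, while Shahan and Walker [6] treated domain functionals. Wegert, Berggren and Challis [1] then handled any number of level-set functions. Their main result consists of three formulas [1, Theorems 3.10, 3.15 and 3.18], of which the last, for an integral over the moving interface, is the hardest. Manyer and Wegert [7] have since built on this polytopal framework to treat manifolds and deformed domains.

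The proof in [1] studies the region swept out by the interface. This region and its plane sections are parametrised by rays from a vertex, and the Jacobians are computed to obtain two coarea formulas. The normals of all intermediate interfaces are then assembled into a vector field, which is used to integrate by parts over the swept region. These preparations take a proposition and six lemmas.

Here we replace them by two identities, (3) and (8) below. The first is Fubini's theorem in fixed Cartesian coordinates. The second is the divergence theorem in a fixed direction. No ray parametrisation, Jacobian, coarea formula or extension of the moving normal is needed, and the combinatorial type of a cut cell never has to be tracked.

Both tools are classical. Derivatives of integrals over sets defined by inequalities appear in Lasserre [8], Uryas'ev [9] and Müller et al. [10], and Rademacher [11] differentiates under the hinging of a facet. Lemma 3.1 is a Leibniz rule of this kind, and we prove it in full. The divergence theorem is a standard way to pass between a polytope and its facets [12]. For a constant integrand, (8) is Minkowski's relation between facet areas and normals; see Marić [13] for the recovery of interfaces from face areas in volume-of-fluid methods. The idea of treating the interface integral by integration by parts is already in [1, 2]. The simplification offered here is to freeze the normal, so that all three formulas follow from the same Leibniz rule.

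Section 2 describes the geometry. Section 3 contains the three results, Theorems 3.2, 3.4 and 3.7, followed by an example. Section 4 concludes.

## 2. Multi-phase unfitted geometry

Let $D\subset\mathbb R^d$, $d\ge2$, be the union of the closed cells $K$ of a finite conforming simplicial mesh $\mathcal T_h$, with facets $\mathcal F_h$. Let $\mathcal V_h$ be the space of continuous functions on $D$ that are affine on each cell. A function belongs to $C^r(\overline{\mathcal T}_h)$ if it is $C^r$ up to the boundary on each cell separately.

Fix $\phi_1,\dots,\phi_L\in\mathcal V_h$ and put $\Gamma_i=\{\phi_i=0\}$. In [1], $\Gamma_i$ is required to be the boundary of $D_{\phi_i}=\{\phi_i<0\}$. We use only the consequence that no $\phi_i$ vanishes identically on a cell. On cells meeting $\Gamma_i$, set $n_i=\nabla\phi_i/|\nabla\phi_i|$.

A choice of signs $s_i\in\{1,-1\}$ determines a phase
$$
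F=\{x\in D: s_i\phi_i(x)<0\ \text{ for all } i\}.
$$
Omitting the $k$th inequality gives $F_k$, and omitting the $i$th and $k$th gives $F_{ik}$. The cases $s_i=1$ and $s_i=-1$ are written $D_{\phi_i}\in\mathcal D_p$ and $D_{\phi_i}\in\mathcal D_c$ in [1].

## 3. Shape differentiation via a frozen normal

We replace one level-set function $\phi_k$ by $\phi_k+tw$, where $w\in\mathcal V_h$. In [1], $w$ is a Lagrangian basis function and is therefore non-negative. Three kinds of integral are affected:

1. integrals over the phase $F$ (Theorem 3.2);
2. integrals over $\Gamma_i\cap F_i$ with $i\ne k$, where only the edge of the surface moves (Theorem 3.4);
3. integrals over $\Gamma_k\cap F_k$, where the surface itself moves (Theorem 3.7).

In each case $J(t)$ denotes the integral after the replacement. Thus $J'(0^+)$ is the semiderivative $\mathrm dJ(\phi_k)(w)$ of [1].

### 3.1. Preliminaries

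The following are Assumptions 3.2 and 3.6 of [1] in our notation. They are imposed only where stated.

**Assumption A.** $\Gamma_k$ contains no mesh vertex.

**Assumption B.** For distinct $i,j\neq k$ and $S\in\mathcal F_h$, neither $\Gamma_k\cap\Gamma_i\cap\Gamma_j$ nor $\Gamma_k\cap\Gamma_i\cap S$ contains a piece of dimension $d-2$. The second condition applies to every $i\ne k$, also when $L=2$.

The measures in dimensions $d$, $d-1$ and $d-2$ are $\mathrm dx$, $\mathrm dS$ and $\mathrm d\gamma$. In dimension zero we use counting measure. The sets in Assumption B are finite unions of polytopes, so the assumption says that they are $\mathrm d\gamma$-null.

For a flat piece $M$, let $\nabla_M\phi$ be the gradient of $\phi|_M$. The unit normal to $\{\phi=0\}$ inside $M$ is $N=\nabla_M\phi/|\nabla_M\phi|$. Hence $|\nabla_M\phi|$ is the quantity written $|\partial_N\phi|$ in [1].

All polytopes are compact and convex. A *ridge* of a $d$-dimensional polytope is a face of dimension $d-2$. Equivalently, it is a facet of a facet, and it lies in exactly two facets. For each cell $K$ that meets $F_k$, define the $d$-dimensional polytope
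$$
P_K=\overline{K\cap F_k}=\{x\in K:s_i\phi_i(x)\le0\ \text{ for all } i\ne k\}.
$$
These polytopes do not depend on $t$. They cover $F_k$, and their interiors are disjoint subsets of $F_k$. Each facet of $P_K$ lies in a facet of $K$ or in some $\Gamma_i$ with $i\ne k$.

### 3.2. The conceptual approach

Inside a cell, the perturbed interface is the graph of an affine function over the original one. Integrating along the original normal $n$ therefore turns the first two cases into a question about the endpoint of an interval.

In the third case, let $n_t$ be the perturbed normal. The flux of $gn$ through the perturbed interface is $n\cdot n_t$ times the integral of $g$, and $n\cdot n_t=1+O(t^2)$. We may thus differentiate the flux instead. The divergence theorem expresses it through integrals over fixed polytopes cut by a moving halfspace, which are those of the first two cases.

### 3.3. Domain integrals

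**Lemma 3.1.** *Let $Q\subset\mathbb R^d$ be a polytope of dimension $m\ge1$, let $f\in C^0(Q)$, and let $\phi,w$ be affine with $\phi\not\equiv0$ on $Q$. Put*
$$
I(t)=\int_{Q\cap\{\phi+tw<0\}}f .
$$
*(a) If $\phi$ vanishes identically on no facet of $Q$, then*
$$
I'(0)=-\int_{Q\cap\{\phi=0\}}f\,\frac{w}{|\nabla_Q\phi|}.\tag{1}
$$
*(b) If $w\ge0$ on $Q$, then, with no condition on the facets,*
$$
I'(0^\pm)=-\int_{Q\cap\{\phi=0\}}u^\mp\,\frac{w}{|\nabla_Q\phi|}.\tag{2}
$$
*Here $u$ is $f$ extended by zero, and $u^\pm(y)=\lim_{\varepsilon\downarrow0}u(y\pm\varepsilon\nabla_Q\phi)$. The integral $I$ is $m$-dimensional, and those in (1) and (2) are $(m-1)$-dimensional.*

*Proof.* We work in the affine hull of $Q$. If $\phi$ is a non-zero constant there, then $I$ is constant near $0$ and the integrals in (1) and (2) are over the empty set.

Otherwise put $H=\{\phi=0\}$, $a=|\nabla_Q\phi|$, $N=\nabla_Q\phi/a$ and $b=\partial_Nw$. For $y\in H$,
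$$
(\phi+tw)(y+zN)=(a+tb)z+tw(y).
$$
For small $|t|$, this is negative exactly when $z<-\lambda w(y)$, where $\lambda=t/(a+tb)$. Fubini's theorem, with an oriented inner integral, gives
$$
\begin{aligned}
\frac{I(t)-I(0)}t&=\frac1t\int_H\int_0^{-\lambda w(y)}u(y+zN)\,\mathrm dz\,\mathrm dy\\
&=-\frac1{a+tb}\int_H\int_0^1w(y)\,u\bigl(y-r\lambda w(y)N\bigr)\,\mathrm dr\,\mathrm dy .
\end{aligned}\tag{3}
$$
The last integrand is uniformly bounded, and it vanishes unless $y$ lies in the orthogonal projection of $Q$ onto $H$. By dominated convergence, it suffices to find its limit almost everywhere.

In case (a), $H\cap\partial Q$ is null in $H$. Thus $u$ is continuous at almost every $y\in H$, and the limit is $w(y)u(y)$.

In case (b), the limits $u^\pm(y)$ exist because a line meets $Q$ in an interval. For $y\notin Q$, the integrand is eventually zero. For $y\in Q$, we have $w(y)\ge0$ and $\lambda$ has the sign of $t$, so the limit as $t\to0^\pm$ is $w(y)u^\mp(y)$. ∎

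Near almost every one of its points, $\Gamma_k$ is a piece of a hyperplane. For a function $u$ on $D$, write $u^-$ and $u^+$ for its limits from the side where $\phi_k$ is negative and positive, respectively. If $\Gamma_k$ contains a mesh facet, a sign may occur on both sides of that facet or on neither. We then sum the limits over the sides with that sign.

**Theorem 3.2.** *Let $J=\int_Ff\,\mathrm dx$ with $f\in C^0(\overline{\mathcal T}_h)$, and let $w\ge0$. Then*
$$
J'(0^\pm)=-s_k\int_{\Gamma_k}\Bigl(\frac{\mathbf 1_{F_k}f}{|\nabla\phi_k|}\Bigr)^{\mp}w\,\mathrm dS.\tag{4}
$$
*If $\Gamma_k$ shares no $(d-1)$-dimensional piece with another $\Gamma_i$, this becomes*
$$
J'(0^\pm)=-s_k\int_{\Gamma_k\cap F_k}\Bigl(\frac{f}{|\nabla\phi_k|}\Bigr)^{\mp}w\,\mathrm dS.\tag{5}
$$
*If Assumption A holds as well, the superscripts can be dropped and the two semiderivatives agree.*

*Proof.* For small $|t|$, the zero set of $\phi_k+tw$ has no volume, so the integrals for $s_k=1$ and $s_k=-1$ have constant sum. We may therefore take $s_k=1$. Then
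$$
J(t)=\sum_K\int_{P_K\cap\{\phi_k+tw<0\}}f\,\mathrm dx .
$$
Apply Lemma 3.1(b) to each term. At almost every point of $\Gamma_k$, each side lies locally in a single $P_K$ or outside $F_k$, so the results add up to (4).

If no piece is shared, $\mathbf 1_{F_k}$ is locally constant in $D$ at almost every point of $\Gamma_k$, which gives (5). Under Assumption A, almost every point of $\Gamma_k$ is interior to a cell, where $f$ and $\nabla\phi_k$ are continuous. ∎

**Remark 3.3.** Formula (5) is that of [1, Theorem 3.10]. The wording there needs correction in two degenerate situations, both covered by (4).

First, coincident interfaces require the one-sided limit of $\mathbf 1_{F_k}$. Take $\phi_1=\phi_2$, $s_1=s_2=1$, $k=1$ and $f=1$. Then $\Gamma_1\cap F_1$ is empty and $J'(0^-)=0$, but $J'(0^+)=-\int_{\Gamma_1}w/|\nabla\phi_1|\,\mathrm dS$ is in general non-zero, even under Assumption A.

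Second, on a mesh-aligned interface, $J'(0^+)$ uses the limit from $\{\phi_k<0\}$. This is the interior of $F$, as stated in [1], when $s_k=1$. When $s_k=-1$ the phase grows with $t$, and the limit must be taken from its exterior.

### 3.4. Boundaries truncated by a perturbed domain

The second formula is Lemma 3.1 with $m=d-1$. If $\Gamma_i$ contains a mesh facet, the integrand on that facet may be either trace of $g$, or any other continuous function.

**Theorem 3.4.** *Let $i\ne k$ and $J=\int_{\Gamma_i\cap F_i}g\,\mathrm dS$ with $g\in C^0(\overline{\mathcal T}_h)$. Under Assumption B, for every $w\in\mathcal V_h$ the two-sided derivative exists and equals*
$$
J'(0)=-s_k\int_{\Gamma_i\cap\Gamma_k\cap F_{ik}}g\,\frac{w}{|\nabla_{\Gamma_i}\phi_k|}\,\mathrm d\gamma.\tag{6}
$$

*Proof.* Let $Q$ run through the distinct $(d-1)$-dimensional polytopes of the form $\overline{K\cap\Gamma_i\cap F_{ik}}$. Then
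$$
J(t)=\sum_Q\int_{Q\cap\{s_k\phi_k+ts_kw<0\}}g\,\mathrm dS .
$$
Each facet of $Q$ has dimension $d-2$ and lies in some $\Gamma_i\cap S$ with $S\in\mathcal F_h$, or in some $\Gamma_i\cap\Gamma_j$ with $j\ne i,k$. By Assumption B, it is not contained in $\Gamma_k$. Lemma 3.1(a) therefore applies to the pair $s_k\phi_k$, $s_kw$. Outside the null sets of Assumption B, the sets $Q\cap\Gamma_k$ partition $\Gamma_i\cap\Gamma_k\cap F_{ik}$, so summation gives (6). ∎

**Remark 3.5.** This proves [1, Theorem 3.15], including both of its supplementary clauses. The semiderivatives agree whether or not Assumption A holds. The choice of one-sided limits in (6) is immaterial, because jumps occur only on mesh facets and these meet $\Gamma_i\cap\Gamma_k$ in a null set.

### 3.5. Boundary integrals

We first treat a moving section of a single polytope.

**Lemma 3.6.** *Let $P$ be a $d$-dimensional polytope with facets $Q$ and outward unit normals $\nu_Q$. Let $g\in C^1(P)$, and let $\phi,w$ be affine. Suppose that $\phi$ is non-constant and vanishes identically on no ridge of $P$, and put $n=\nabla\phi/|\nabla\phi|$. Then $G(t)=\int_{P\cap\{\phi+tw=0\}}g\,\mathrm dS$ satisfies*
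$$
G'(0)=-\int_{P\cap\{\phi=0\}}\partial_ng\,\frac{w}{|\nabla\phi|}\,\mathrm dS+\sum_Q\int_{Q\cap\{\phi=0\}}(\nu_Q\cdot n)\,g\,\frac{w}{|\nabla_Q\phi|}\,\mathrm d\gamma.\tag{7}
$$

*Proof.* Write $\phi_t=\phi+tw$ and $n_t=\nabla\phi_t/|\nabla\phi_t|$. Every facet contains a ridge, so $\phi$ vanishes identically on no facet. The same is true of $\phi_t$ for small $|t|$. Up to null sets, the boundary of $P\cap\{\phi_t<0\}$ therefore consists of the section $P\cap\{\phi_t=0\}$, with outward normal $n_t$, and the sets $Q\cap\{\phi_t<0\}$. This includes the case where the section misses the interior of $P$, since the section is then null.

The divergence theorem for the field $gn$, with $n$ constant, gives
$$
(n\cdot n_t)\,G(t)=\int_{P\cap\{\phi_t<0\}}\partial_ng\,\mathrm dx-\sum_Q\int_{Q\cap\{\phi_t<0\}}(\nu_Q\cdot n)\,g\,\mathrm dS.\tag{8}
$$
Lemma 3.1(a) applies to $P$, and also to each $Q$, whose facets are ridges of $P$. It shows that the derivative at $0$ of the right side of (8) is the right side of (7). Finally, the smooth function $t\mapsto n\cdot n_t$ attains its maximum value $1$ at $t=0$, so dividing by it does not change the derivative there. ∎

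For an interior mesh facet $S=K_1\cap K_2$, let $\nu_1,\nu_2$ be the outward unit normals of the two cells, and set
$$
[\![n_kg]\!]=\nu_1\cdot(n_kg)|_{K_1}+\nu_2\cdot(n_kg)|_{K_2}.
$$
Let $n_{\partial D}$ be the outward unit normal of $D$. Summing Lemma 3.6 over the cells now gives [1, Theorem 3.18].

**Theorem 3.7.** *Let $J=\int_{\Gamma_k\cap F_k}g\,\mathrm dS$ with $g\in C^1(\overline{\mathcal T}_h)$. Under Assumptions A and B, for every $w\in\mathcal V_h$ the two-sided derivative exists and equals*
$$
\begin{aligned}
J'(0)={}&-\int_{\Gamma_k\cap F_k}\partial_{n_k}g\,\frac{w}{|\nabla\phi_k|}\,\mathrm dS
+\sum_{\substack{S\in\mathcal F_h\\ S\not\subset\partial D}}\int_{S\cap\Gamma_k\cap F_k}[\![n_kg]\!]\,\frac{w}{|\nabla_S\phi_k|}\,\mathrm d\gamma\\
&+\int_{\partial D\cap\Gamma_k\cap F_k}(n_{\partial D}\cdot n_k)\,g\,\frac{w}{|\nabla_{\partial D}\phi_k|}\,\mathrm d\gamma\\
&+\sum_{i\ne k}s_i\int_{\Gamma_i\cap\Gamma_k\cap F_{ik}}(n_i\cdot n_k)\,g\,\frac{w}{|\nabla_{\Gamma_i}\phi_k|}\,\mathrm d\gamma .
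\end{aligned}\tag{9}
$$

*Proof.* We first check that $\Gamma_k$ contains no ridge of any $P_K$. Such a ridge lies in two facets of $K$, or in a facet of $K$ and some $\Gamma_i$, or in two distinct sets $\Gamma_i,\Gamma_j$, where $i,j\ne k$. In the first case it has the same affine hull as a $(d-2)$-dimensional face of $K$. If $\phi_k$ vanished on it, then $\phi_k$ would vanish at a vertex of $K$, contrary to Assumption A. Assumption B covers the other two cases.

It follows that, for small $|t|$, the perturbed interface meets each $\partial P_K$ in a $\mathrm dS$-null set. Hence
$$
J(t)=\sum_K\int_{P_K\cap\{\phi_k+tw=0\}}g\,\mathrm dS .
$$
Cells on which $\phi_k$ is constant contribute nothing, and Lemma 3.6 applies to the others. The first terms of (7) add up to the first term of (9).

It remains to sort the facet terms. Remove from $\Gamma_k$ the sets in Assumption B and its intersections with the ridges of the $P_K$. All of these are $\mathrm d\gamma$-null. A remaining point lies on $\partial P_K$ precisely in the following two cases. In both, $K$ meets $F_k$, so $P_K$ is defined.

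* The point lies in $S\cap F_k$ for a facet $S$ of $K$. Near it, $P_K$ coincides with $K$, so $\nu_Q$ is the outward normal of $K$. An interior facet $S$ contributes through both adjacent cells, and $w/|\nabla_S\phi_k|$ is the same for both because $w$ and $\phi_k$ are continuous. This gives the second term of (9). A facet in $\partial D$ contributes once, giving the third.
* The point is interior to $K$ and lies in $\Gamma_i\cap F_{ik}$ for one $i\ne k$. Near it, $P_K$ coincides with the halfspace $\{s_i\phi_i\le0\}$, so $\nu_Q=s_in_i$. This gives the last term. ∎

### 3.6. Shape calculus example

Let $D$ be the single triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. Take
$$
\phi_1=y-\tfrac12,\qquad \phi_2=x+y-\tfrac34,\qquad k=1,\qquad s_2=1,\qquad w=x,\qquad g=y .
$$
The perturbed interface in $F_1$ is the segment $y=\frac12-tx$ for $0\le x<\ell$, where $\ell=1/(4-4t)$. Direct integration gives
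$$
J(t)=\sqrt{1+t^2}\,\Bigl(\frac\ell2-\frac{t\ell^2}2\Bigr),\qquad J'(0)=\frac18-\frac1{32}.
$$
The square root is the factor $1/(n\cdot n_t)$ from (8), and it does not affect the derivative.

In (9), the first term is $-\int_0^{1/4}x\,\mathrm dx=-1/32$, and the second and third terms vanish. At the junction $(\frac14,\frac12)$, both $n_2\cdot n_1$ and $|\nabla_{\Gamma_2}\phi_1|$ equal $1/\sqrt2$. The last term is therefore $gw=1/8$, in agreement with the direct calculation.

## 4. Summary and conclusions

The three formulas of [1] follow from one Leibniz rule for a polytope cut by a moving halfspace. In dimension $d$ the rule gives the domain formula, and in dimension $d-1$ it gives the formula for a truncated boundary. Identity (8) reduces the moving interface to these two cases. The jumps across mesh facets, the term on $\partial D$ and the junction terms are all instances of the single facet term in (7). The argument relies on the interface being planar in each cell, and we make no claim for higher-order level-set functions.
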